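# Minimal caps of a convex body and exact halfspace depth queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a cap of a convex body realizes the halfspace depth of a point, then that point is the centroid of the base of the cap. The converse fails, and we ask how the caps for which it holds are arranged. We show that if a cap realizes the depth of the centroid of its base, then so does every smaller parallel cap. This holds for all convex bodies in $\mathbb R^d$, $d\ge2$, and for all $(-1)$-concave probability measures with a density, including the log-concave ones. Consequently, a Dupin floating body that exists at one level exists at all smaller levels. The theorem of Meyer and Reisner on symmetric bodies is the case of level $1/2$.

In a convex polygon, the property passes to all smaller caps, parallel or not. We use this to show that every convex $n$-gon admits a data structure of size $O(n)$ that returns the exact depth of a point in $O(\log n)$ time on a real RAM. We do not bound the preprocessing time.

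Finally, we show that in $\mathbb R^3$ an algebraic computation tree may need $\Omega(n)$ steps to compare the depth of a point in a polytope with $n+1$ facets with a fixed threshold, however much storage is allowed.

## 1. Introduction

### 1.1. Minimal caps of a convex body

Let $d\geq 2$. The halfspace depth $D_\mu(q)$ of a point $q\in\mathbb R^d$, with respect to a probability measure $\mu$, is the infimum of the measures of the closed halfspaces containing $q$. When $\mu=\mu_K$ is uniform on an open convex body $K$, we write $D_K$. The sets $K_\delta=\{D_K\ge\delta\}$ are the depth-trimmed regions, or convex floating bodies, of $K$; see [NSW].

By an observation going back to Dupin, a cap of least volume through $q\in K$ has $q$ as the centroid of its base; see [SW]. Gupta and Narayanan [GN] use this both to compare $K_\delta$ with Hilbert metric balls and to compute depth in polygons. Their exact algorithm examines every pair of edges joined by a chord with midpoint $q$, because the centroid condition is not sufficient. For example, a trapezoid cut from a triangle parallel to a side never realizes the depth of the midpoint of the cut.

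Call a cap *minimal* if it realizes the depth of the centroid of its base. We study the following question. *As a hyperplane is translated into $K$, can the cap behind it fail to be minimal and later become minimal?* The centroid moves during the translation, and the competing caps may point in any direction. Nevertheless, the answer is no, and the amount by which minimality fails can only grow.

Call a probability measure $\mu$ *admissible* if it has a density $f$ that equals $\psi^{-(d+1)}$ on an open convex set $\Omega$ and vanishes elsewhere, where $\psi:\Omega\to(0,\infty)$ is convex. These are the full-dimensional $(-1)$-concave measures of Borell [Bor]. They include every $\mu_K$, every log-concave density, and the multivariate Cauchy distribution.

**Theorem 1.1.** *Let $\mu$ be admissible and $p\in\mathbb R^d\setminus\{o\}$. For each $t$ such that the hyperplane $\{y:\langle p,y\rangle=t\}$ meets $\Omega$, let $c(p,t)$ be the barycenter of $f$ on that hyperplane. Then the excess*
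$$E(p,t)=\mu\{y:\langle p,y\rangle\le t\}-D_\mu(c(p,t))$$
*is a nonnegative, nondecreasing function of $t$. In particular, in any open convex body, every smaller cap parallel to a minimal cap is minimal.*

### 1.2. The existence of Dupin floating bodies

Let $\delta\in(0,1/2]$. The *Dupin floating body* of $\mu$ is said to exist at level $\delta$ if the boundary of every halfspace of measure $\delta$ supports $\{D_\mu\ge\delta\}$. For a triangle, it exists at no level. For a sufficiently smooth body, it exists at all small levels [Le]. Meyer and Reisner [MR91], and independently Ball, proved that it exists at every level for a centrally symmetric body. Bobkov [Bob] extended this to heavy-tailed symmetric measures in Borell's classes. We know of no earlier result that transfers existence from one level to another without symmetry.

**Corollary 1.2.** *If the Dupin floating body of an admissible measure exists at level $\delta$, then it exists at every level in $(0,\delta]$. It exists at all levels in $(0,1/2]$ if and only if some point has depth $1/2$.*

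A center of symmetry has depth $1/2$, so the Meyer–Reisner theorem follows. Having a point of depth $1/2$ is strictly weaker than central symmetry, even for log-concave measures; see the appendix.

### 1.3. The exact depth query problem

Membership in a convex polytope with $n$ facets in dimension two or three can be tested in $O(\log n)$ time with $O(n)$ storage [DK]. It is noted in [GN] that computing depth is at least as hard as testing membership, and a query time of $O(n^3)$ is obtained there for polygons. Rotating a line about the query point reduces this to $O(n)$, but we know of no sublinear bound with linear storage. Polynomial-time algorithms for related problems in fixed dimension appear in [BDM].

For a centrally symmetric $n$-gon, $D_K$ has $\Theta(n^2)$ distinct polynomial pieces, so these cannot all be stored. For a general polygon, one must also choose among competing local minima. Even so, planar depth queries admit the same bounds as membership queries. We work on a real RAM with arithmetic operations, square roots and comparisons.

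**Theorem 1.3.** *For every open convex $n$-gon $K\subset\mathbb R^2$, there is a data structure that returns $D_K(q)$ exactly, for any $q\in\mathbb R^2$, with*
$$\text{Storage space: } O(n)\qquad\qquad \text{Query time: } O(\log n).$$

The bounds are deterministic and worst-case, and no general position is assumed. Unlike the planar result of [GN], ours does not include a bound on preprocessing time.

In dimension three, depth is much harder than membership. Once the stored data are fixed, a query algorithm unfolds into a finite algebraic computation tree whose constants include the stored numbers.

**Theorem 1.4.** *For every $n\ge3$, there are an open pyramid $K\subset\mathbb R^3$ over a convex $n$-gon and a level $\delta>0$ with the following property. Every algebraic computation tree that decides whether $q\in K_\delta$ uses at least $2n$ real constants on some input. In this model, the query time is therefore $\Omega(n)$, regardless of storage.*

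Demaine, Erickson and Langerman [DEL] proved a linear lower bound for evaluating the volume cut from a convex polyhedron by a given plane. In Theorem 1.4, the plane is not given and the output is a single bit.

### 1.4. Our techniques and the role of a Finsler metric

In [GN], depth is estimated from above and below using the Hilbert metric. We use a metric in which it is exactly the distance to the boundary. The length of a vector $v$ at $x\in K$ is the largest normalized volume of a prism $P+[o,v]$, where $P\subset K$ lies in a hyperplane and has centroid $x$. In the plane, this norm is determined by the Macbeath region at $x$.

We show that depth is $1$-Lipschitz in this metric, and that the centroid of a translating section travels no farther than the volume swept. Theorem 1.1 follows by subtraction. The second fact rests on a version of Busemann's convexity theorem that needs no symmetry, Theorem 2.4. It is modelled on the convex intersection body of Meyer and Reisner [MR11], and the balancing step in its proof is adapted from [MR06]. The formula for the gradient of depth appears in the work of Molina-Fructuoso and Murray [MM], who interpret it as an eikonal-type equation.

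In the plane, depth is also known as the area distance, and the net of chord midpoints that we use appears in [CST]. Monotonicity shows that only $O(n)$ cells of this net contribute partially to $D_K$. We replace all the cells that contribute fully by $O(n)$ wedges and half-strips, in which a binary search suffices.

### 1.5. Organization of the paper

Section 2 sets up notation and proves Theorem 2.4. Section 3 proves Theorem 1.1 and Corollary 1.2. Theorems 1.3 and 1.4 are proved in Sections 4 and 5. A routine regularity lemma and two examples are left to the appendix.

## 2. Mathematical preparation

We write $o$ for the origin, and $bS$, $|S|$ and $\mathbf 1_S$ for the boundary, volume and indicator function of a set $S$. Let $\mu$ be admissible, and put $D=D_\mu$. We call $\mu$ *regular* if $\Omega$ is bounded and $\psi$ extends to a positive convex function on an open convex neighborhood of $\overline\Omega$. Every $\mu_K$ is regular.

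Let $H(p,t)=\{y:\langle p,y\rangle=t\}$, and let $\mathcal U$ be the open set of pairs $(p,t)$, $p\ne o$, for which $H(p,t)$ meets $\Omega$. On $\mathcal U$, define
$$V(p,t)=\mu\{y:\langle p,y\rangle\le t\},\qquad A(p,t)=\frac1{\|p\|}\int_{H(p,t)}f,\qquad c(p,t)=\frac{\int_{H(p,t)}yf(y)\,dy}{\int_{H(p,t)}f}.$$
The following lemma is proved in the appendix.

**Lemma 2.1.**

(a) *These integrals converge absolutely, $A>0$ and $c$ are continuous, and $V\in C^1(\mathcal U)$ with $\partial_tV=A$ and $\nabla_pV=-Ac$.*

(b) *If $\mu$ is regular, then $A$ and $c$ are locally Lipschitz. At almost every point of $\mathcal U$, they are differentiable and*
$$\nabla_pA+c\,\partial_tA=-A\,\partial_tc.\tag{2.1}$$

The depth vanishes outside $\Omega$. For $x\in\Omega$, we have $D(x)=\min_{\|p\|=1}V(p,\langle p,x\rangle)$, so $D$ is locally Lipschitz on $\Omega$. We call $p\neq o$ a *minimizer at $x$* if $V(p,\langle p,x\rangle)=D(x)$. The next lemma collects known facts; see [SW, MM].

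**Lemma 2.2.** *Let $p$ be a minimizer at $x\in\Omega$, and let $t=\langle p,x\rangle$.*

(a) *We have $c(p,t)=x$, and $H(p,t)$ supports $\{D\ge D(x)\}$.*

(b) *Let $x(\cdot)$ be a curve with $x(s)=x$. If $x(\cdot)$ and $D(x(\cdot))$ are differentiable at $s$, then*
$$\frac{d}{ds}D(x(s))=A(p,t)\,\langle p,x'(s)\rangle.\tag{2.2}$$
*In particular, the minimizing halfspace is unique for almost every $x\in\Omega$.*

*Proof.* The function $u\mapsto V(u,\langle u,x\rangle)$ has a minimum at $p$, where its gradient is $A\,(x-c)$. Thus $c=x$. Since $V$ is strictly increasing in $t$, every $y$ with $\langle p,y\rangle<t$ has $D(y)<D(x)$. This proves (a).

The $C^1$ function $y\mapsto V(p,\langle p,y\rangle)$ lies above $D$ and agrees with it at $x$, which gives (2.2). Hence $\nabla D(x)=Ap$ wherever $D$ is differentiable, and this determines the direction of $p$. ∎

We use the Borell–Brascamp–Lieb inequality in the following form.

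**Lemma 2.3** ([Bor, BL]). *If $h:\mathbb R^m\times\mathbb R^k\to(0,\infty]$ is convex and $\beta>k$, then $x\mapsto\left(\int h(x,y)^{-\beta}dy\right)^{-1/(\beta-k)}$ is convex.*

Now let $\mu$ be regular. For $x\in\Omega$, $p\ne o$ and $z\in\mathbb R^d$, put
$$I_x(p,z)=\frac1{\|p\|}\int_{x+p^\perp}\big(1+\langle z,y-x\rangle\big)_+\,f(y)\,dy,\qquad N_x(p)=\sup_{z}\frac1{I_x(p,z)},$$
where $a_+=\max\{a,0\}$. Set $N_x(o)=0$.

**Theorem 2.4.** *Let $\mu$ be regular.*

(a) *Each $N_x$ is a norm, and $N_x(p)$ is continuous in $(x,p)$.*

(b) *For $p\neq o$, we have $N_x(p)\ge 1/A(p,\langle p,x\rangle)$, with equality if $x=c(p,\langle p,x\rangle)$.*

*Proof.* Taking $z=o$ gives the inequality in (b). If $x$ is the barycenter of the section, then $a_+\ge a$ gives $I_x(p,z)\ge A(p,\langle p,x\rangle)$ for every $z$, and equality follows.

The function $I$ is positive, and it is jointly continuous by dominated convergence. It depends on $z$ only through the component of $z$ in $p^\perp$. Since $f$ is bounded below near $x$, it tends to infinity with this component, locally uniformly in $(x,p)$. Locally, then, the supremum is a maximum over a fixed ball. So $N_x(p)$ is finite, positive and continuous for $p\ne o$. It is also even and positively homogeneous.

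It remains to prove that $N_x(p_1+p_2)\le N_x(p_1)+N_x(p_2)$ for linearly independent $p_1,p_2$. Translate so that $x=o$, and choose linear coordinates with $y_1=\langle p_1,y\rangle$ and $y_2=\langle p_2,y\rangle$. Write Lebesgue measure as $J\,dy_1\cdots dy_d$. Given $z$, let $\ell(y)=1+\langle z,y\rangle$, and define
$$g(y_1,y_2)=J\int\ell_+f\,dy_3\cdots dy_d,\qquad L(v)=\int_0^\infty g(rv)\,dr\quad(v\in\mathbb R^2).$$

*Step 1: $1/L$ is subadditive.* This is a case of the Busemann–Ball–Bobkov theorem [Bob], and we include the short argument. On $\Omega\cap\{\ell>0\}$, the function $(\ell f)^{-1/d}=\psi^{1+1/d}\ell^{-1/d}$ is convex, because $(a,b)\mapsto a^{1+1/d}b^{-1/d}$ is convex and increasing in $a$. By Lemma 2.3 with $\beta=d$ and $k=d-2$, the function $\chi=g^{-1/2}$ is convex. Substituting $r=1/s$ gives
$$L(v)=\int_0^\infty\big(s\,\chi(v/s)\big)^{-2}ds.$$
Since $s\chi(v/s)$ is convex in $(v,s)$, Lemma 2.3 with $\beta=2$ and $k=1$ shows that $1/L$ is convex. It is positively homogeneous, hence subadditive.

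*Step 2: balancing the two sides.* Put
$$a^\pm=L(\pm1,0),\qquad b^\pm=L(0,\mp1),\qquad h^\pm=L(\pm1,\mp1).$$
These numbers are positive and finite. Step 1 gives $1/h^\pm\le1/a^\pm+1/b^\pm$. Moreover,
$$a:=a^++a^-=I_o(p_2,z),\quad b:=b^++b^-=I_o(p_1,z),\quad h^++h^-=I_o(p_1+p_2,z).$$

Replace $z$ by $z+\lambda(p_1+p_2)$. This adds $\lambda(y_1+y_2)$ to $\ell$, so it leaves $h^\pm$ unchanged. As $\lambda\to+\infty$, the numbers $a^+,b^-$ tend to infinity while $a^-,b^+$ stay bounded. As $\lambda\to-\infty$, the roles are reversed. We may therefore choose $\lambda$ so that $a^+b^-=a^-b^+$.

For this choice, $a^+=\kappa a$ and $b^+=\kappa b$ for some $\kappa\in(0,1)$. Hence
$$h^+\ge\kappa\left(\frac1a+\frac1b\right)^{-1},\qquad h^-\ge(1-\kappa)\left(\frac1a+\frac1b\right)^{-1}.$$
Adding these, we obtain, for the original $z$,
$$\frac1{I_o(p_1+p_2,z)}\le\frac1a+\frac1b\le N_o(p_2)+N_o(p_1).$$
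Taking the supremum over $z$ completes the proof. ∎

## 3. Monotonicity of the excess

For a regular measure, consider the dual norms
$$F(x,v)=\max\{\langle p,v\rangle:N_x(p)\le1\}.$$
Let $\rho(x,y)$ be the infimum of $\int F(x(s),x'(s))\,ds$ over Lipschitz curves joining $x$ to $y$ in $\Omega$. Since $F$ is continuous, $\rho$ is a continuous metric on $\Omega$.

**Theorem 3.1.** *Let $\mu$ be regular.*

(a) *$|D(x)-D(y)|\le\rho(x,y)$ for all $x,y\in\Omega$.*

(b) *$\rho\big(c(p,s),c(p,t)\big)\le V(p,t)-V(p,s)$ whenever $s\le t$ and $(p,s),(p,t)\in\mathcal U$.*

We first deduce the results announced in the introduction.

*Proof of Theorem 1.1.* The excess is nonnegative because $c(p,t)\in H(p,t)$. If $\mu$ is regular and $s\le t$, Theorem 3.1 gives
$$D(c(p,t))-D(c(p,s))\le V(p,t)-V(p,s).\tag{3.1}$$
This says that $E(p,s)\le E(p,t)$.

In general, exhaust $\Omega$ by an increasing sequence of bounded open convex sets whose closures lie in $\Omega$. The normalized restrictions $\mu_k$ of $\mu$ to these sets are regular, and they converge to $\mu$ in total variation. Their halfspace measures and depth functions therefore converge uniformly. Their barycenters on $H(p,s)$ and $H(p,t)$ converge by dominated convergence. Since $D$ is continuous on $\Omega$, (3.1) passes to the limit. ∎

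*Proof of Corollary 1.2.* Suppose $V(p,t)=\delta$. If $H(p,t)$ contains a point of depth at least $\delta$, then $p$ is a minimizer at that point. By Lemma 2.2(a), it follows that $H(p,t)$ supports $\{D\ge\delta\}$ if and only if $E(p,t)=0$. The first assertion now follows from Theorem 1.1.

If $D(x)=1/2$, then every hyperplane through $x$ bisects $\mu$. No other hyperplane does so, since $V$ is strictly increasing in $t$. Thus the Dupin floating body exists at level $1/2$, and hence at all levels. Conversely, existence at level $1/2$ requires a point of depth $1/2$. ∎

*Proof of Theorem 3.1.* If $p$ is a minimizer at $x$, then $N_x(Ap)=1$ by Lemma 2.2(a) and Theorem 2.4(b). So (2.2) gives $|\frac d{ds}D(x(s))|\le F(x(s),x'(s))$ almost everywhere along any Lipschitz curve. Integrating proves (a).

For (b), fix a point $(p,t)$ at which $A$ and $c$ are differentiable and (2.1) holds. Put $x=c(p,t)$ and
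$$\phi(u)=\frac1{A(u,\langle u,x\rangle)}.$$
By Theorem 2.4(b), $\phi\le N_x$, with equality at $p$. By (2.1),
$$\nabla\phi(p)=-\frac{\nabla_pA+x\,\partial_tA}{A^2}=\frac{\partial_tc}{A}.$$
For $u\in\mathbb R^d$ and small $\eta>0$, the triangle inequality gives
$$\eta N_x(u)\ge N_x(p+\eta u)-N_x(p)\ge\phi(p+\eta u)-\phi(p).$$
Dividing by $\eta$ and letting $\eta\to0$, we get $\langle u,\partial_tc\rangle\le A\,N_x(u)$ for all $u$. In other words,
$$F(c,\partial_tc)\le A=\partial_tV.$$

By Fubini's theorem, for almost every $p$ this holds for almost every $t$. Integrating along the locally Lipschitz curve $c(p,\cdot)$ proves (b) for these $p$. Both sides of (b) are continuous in $p$, so it holds for all $p$. ∎

**Remark (distance to the boundary).** For an open convex body $K$ and $q\in K$,
$$D_K(q)=\liminf_{x\to bK}\rho(x,q).\tag{3.2}$$
Since $D_K$ tends to zero at $bK$, part (a) gives "$\le$". For the reverse inequality, apply (b) to a minimizer $p$ at $q$, and let $s$ decrease to $\inf_K\langle p,\cdot\rangle$.

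**Remark (prisms).** Let $\mu=\mu_K$ and $\|p\|=1$. If $P\subset K\cap(x+p^\perp)$ has centroid $x$, its $(d-1)$-volume equals $\int_P(1+\langle z,y-x\rangle)\,dy$, which is at most $|K|I_x(p,z)$. At a minimizing $z$, the first-order condition says that the part of the section where $1+\langle z,y-x\rangle>0$ has centroid $x$, and this part gives equality. So $|K|/N_x(p)$ is the largest volume of such a set $P$. This justifies the description of $F$ in Subsection 1.4.

**Remark (the Hilbert metric).** The proof of Theorem 3.1 uses only the two properties in Theorem 2.4. Let $K$ be planar and $\|p\|=1$, and suppose that $x$ divides the chord $K\cap(x+p^\perp)$ into parts of lengths $a$ and $b$. A unit vector along this chord has Hilbert norm $\frac12(\frac1a+\frac1b)\ge\frac2{a+b}$, with equality if $a=b$. Thus Theorem 3.1 and (3.2) remain true if $N_x(p)$ is replaced by $|K|/2$ times the Hilbert norm of the quarter-turn of $p$. In the plane, depth is therefore also the distance to the boundary in a metric dual to the Hilbert metric.

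## 4. An algorithm for answering exact depth queries in polygons

Let $K$ be an open convex $n$-gon with vertices $v_i$, $i\in\mathbb Z$, listed counterclockwise, where $v_{i+n}=v_i$. Let $e_i=v_{i+1}-v_i$ have direction angle $\theta_i$, chosen so that $0<\theta_{i+1}-\theta_i<\pi$. Parametrize $bK$ by $\gamma(i+r)=v_i+re_i$ for $0\le r\le1$.

For $s\le t<s+n$, we refer to $\gamma([s,t])$ as the *arc* $[s,t]$, and set
$$m(s,t)=\frac{\gamma(s)+\gamma(t)}2,\qquad\sigma(s,t)=\frac{|\operatorname{conv}\gamma([s,t])|}{|K|}.$$
The arc is *minimal* if $\sigma(s,t)=D_K(m(s,t))$. By Lemma 2.2(a), every point of $K$ equals $m(s,t)$ for some minimal arc. Differentiating the shoelace formula gives
$$|K|\,d\sigma=\det\big(\gamma(t)-\gamma(s),\,dm\big).\tag{4.1}$$

**Lemma 4.1.** *Every subarc of a minimal arc is minimal.*

*Proof.* A subarc with $\sigma=0$ has $m\in bK$, so it is minimal. Any other subarc can be enlarged to the given arc by moving one endpoint at a time. During this motion $0<\sigma\le1/2$, so $m\in K$. It suffices to show that the nonnegative Lipschitz quantity $\sigma-D_K(m)$ does not decrease.

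Suppose that $t$ increases, the other case being symmetric. Let $m\pm w$ be the endpoints of a chord that realizes the depth of $m$. For almost every $t$, (2.2) and (4.1) give
$$|K|\,\big|\partial_tD_K(m)\big|=\big|\det(w,\gamma'(t))\big|,\qquad|K|\,\partial_t\sigma=\det\big(\gamma(t)-m,\gamma'(t)\big).$$
The function $y\mapsto\det(y-m,\gamma'(t))$ attains its maximum over $\overline K$ at $\gamma(t)$. Since both $m+w$ and $m-w$ lie in $\overline K$, the first quantity is at most the second. ∎

A *cell* is a pair of integers $(i,j)$ with $i<j$ and $\theta_j-\theta_i<\pi$, taken modulo $(n,n)$. The map $m$ sends the square $[i,i+1]\times[j,j+1]$ affinely and bijectively onto a parallelogram $Q_{ij}$. On this square, $\sigma=g_{ij}\circ m$ for a polynomial $g_{ij}$ of degree at most two.

Distinct cells have distinct polynomials. Indeed, by (4.1), $\nabla g_{ij}$ determines $\gamma(t)-\gamma(s)$ as an affine function of $m$. It therefore determines $\gamma(s)$ and $\gamma(t)$ as affine functions of $m$, and their ranges are the lines of edges $i$ and $j$.

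Let $R_{ij}\subset Q_{ij}$ be the image of the minimal arcs in the square. This is a compact semialgebraic set, and $D_K=g_{ij}$ on it.

**Lemma 4.2.** *Summing over all cells, $\sum\mathbf 1_{R_{ij}}=\mathbf 1_K$ almost everywhere.*

*Proof.* By Lemma 2.2, almost every $q\in K$ comes from exactly one minimal arc. If $q$ avoids a certain finite union of segments, the endpoints of this arc are interior to two nonparallel edges $i$ and $j$, where $i<j<i+n$. We must exclude the case $\theta_j-\theta_i>\pi$.

In that case, the lines of the two edges meet on the side of the chord opposite the cap. For nearby chords, the area of the complementary cap differs by a constant from the area of the triangle bounded by these lines and the chord. Among the chords of an angle through a given point, the one bisected by the point cuts off the strictly smallest triangle. A small rotation about $q$ would thus enlarge the complementary cap, contradicting minimality. ∎

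Let $\tau(i)$ be the largest integer $j>i$ such that $\theta_{j-1}-\theta_i<\pi$ and $[i,j]$ is minimal. The value $j=i+1$ always qualifies, and $\tau$ is nondecreasing by Lemma 4.1.

Call a cell *full* if $j<\tau(i)$. In this case, $R_{ij}=Q_{ij}$. Call a cell *partial* if it is not full and $R_{ij}$ has nonempty interior.

**Lemma 4.3.** *There are at most $2n$ partial cells. For each of them, the interior of $R_{ij}$ is connected.*

*Proof.* If $R_{ij}\ne\emptyset$, then $[i+1,j]$ is minimal by Lemma 4.1. Every cell $(i+k,j-k)$ with $k\ge1$ is then full. So there is at most one partial cell for each value of $i+j$ modulo $2n$.

By Lemma 4.1 again, the set of minimal arcs in the square contains the rectangle spanned by any of its points and the corner $(i+1,j)$. Its interior is the union of the interiors of these rectangles, and any two of these that are nonempty intersect. ∎

There may be $\Theta(n^2)$ full cells. For instance, if $K$ is centrally symmetric, each arc $[i,i+n/2]$ is minimal, and so all cells are full. To avoid storing them, define the closed wedges and half-strips
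$$W_{k,j}=m(k,j)+\operatorname{cone}(e_{k-1},e_k),\qquad S_{k,j}=m(\{k\}\times[j,j+1])+[0,\infty)\,e_k.$$
Let $\iota(j)\le j$ be the least $i$ with $\tau(i)>j$. Taking indices modulo $n$, we call the following sets *regions*:

- the wedges $W_{i+1,\tau(i)}$, each with label $i$;
- the half-strips $S_{\iota(j),j}$ with $\iota(j)<j$, each with label $\iota(j)$;
- the sets $R_{ij}$ of the partial cells.

There are at most $4n$ regions.

**Lemma 4.4.** *The regions cover $\mathbb R^2$ and have pairwise disjoint interiors.*

*Proof.* Fix a cell $(i,j)$, and let $T=m(\{i+1\}\times[j,j+1])$ and $T'=T+[0,\infty)e_i$. Since $\theta_i<\theta_{i+1}\le\theta_j<\theta_i+\pi$, we have
$$S_{i,j}=Q_{ij}\cup T',\qquad T'\cup W_{i+1,j+1}=T+\operatorname{cone}(e_i,e_{i+1})=W_{i+1,j}\cup S_{i+1,j}.$$
Each union is disjoint up to a null set. Hence, almost everywhere,
$$\mathbf 1_{Q_{ij}}=\big(\mathbf 1_{S_{i,j}}-\mathbf 1_{S_{i+1,j}}\big)+\big(\mathbf 1_{W_{i+1,j+1}}-\mathbf 1_{W_{i+1,j}}\big).$$

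Sum this over the full cells. These are described by $i<j<\tau(i)$, or equivalently by $\iota(j)\le i<j$. The first bracket telescopes in $i$, and the second in $j$. Since $S_{j,j}$ is null,
$$\sum_{\text{full}}\mathbf 1_{Q_{ij}}=\sum_j\mathbf 1_{S_{\iota(j),j}}+\sum_i\mathbf 1_{W_{i+1,\tau(i)}}-\sum_k\mathbf 1_{W_{k,k}}.$$
The wedges $W_{k,k}=v_k+\operatorname{cone}(e_{k-1},e_k)$ are the pieces into which the forward extensions of the edges cut $\mathbb R^2\setminus K$. So, by Lemma 4.2, the indicator functions of the regions add up to $1$ almost everywhere. The regions are closed and finite in number, and the lemma follows. ∎

### 4.1. The data structure and the algorithm

We store the following:

- (a) the vertices of $K$, its area, and the prefix sums of the shoelace formula, from which any $\sigma(s,t)$ is obtained in $O(1)$ time;
- (b) for each $i$, the index $\tau(i)$ and a rotation after which all edges of the arc $[i,\tau(i)]$ have angles in $(-\pi/2,\pi/2)$;
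- (c) a point-location structure for the regions, with the label of each wedge and half-strip and the polynomial of each partial cell.

Given $q$, the algorithm proceeds as follows.

- (i) If $q\notin K$, return $0$.
- (ii) Find a region containing $q$. If it is the set $R_{ij}$ of a partial cell, return $g_{ij}(q)$.
- (iii) Otherwise, let $i$ be its label. Find a subarc $[s,t]$ of $[i,\tau(i)]$ with $m(s,t)=q$, and return $\sigma(s,t)$.

### 4.2. Analysis: correctness

The answers in (i) and (ii) are correct by definition. By Lemma 4.1, any subarc found in (iii) is minimal. It remains to show that there is one.

**Lemma 4.5.** *If $q\in K$ lies in a wedge or half-strip with label $i$, then $q=m(s,t)$ for some subarc $[s,t]$ of $[i,\tau(i)]$.*

*Proof.* We can write $q=m(s_0,t_0)+w$, where $[s_0,t_0]$ is a subarc of $[i,\tau(i)]$ contained in edges $a,\dots,b$, and $w$ is zero or has angle in $[\theta_b-\pi,\theta_a]$.

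For a half-strip $S_{i,j}$, take $s_0=a=i$, $b=j$ and a suitable $t_0\in[j,j+1]$. For a wedge, take $s_0=a=i+1$ and $t_0=b+1=\tau(i)$. In the latter case $\tau(i)>i+1$, because $W_{i+1,i+1}$ misses $K$.

If $w=o$, we are done. Otherwise, since $K$ is open and the midpoints of subarcs form a closed set, we may assume that the angle of $w$ lies in $(\theta_b-\pi,\theta_a)$. Rotate so that $w$ points straight down. The arc $[s_0,t_0]$ is then the graph of a convex function $\varphi$ on an interval $[x_0-r_0,x_0+r_0]$, and it lies on the lower boundary of $K$. Moreover, $q=(x_0,y_0)$ with
$$2\varphi(x_0)<2y_0\le\varphi(x_0-r_0)+\varphi(x_0+r_0).$$
By continuity, $\varphi(x_0-r)+\varphi(x_0+r)=2y_0$ for some $r\in(0,r_0]$. ∎

### 4.3. Analysis: storage space and query time

**Lemma 4.6.** *A region containing a query point can be found in $O(\log n)$ time using $O(n)$ storage.*

*Proof.* Add a point at infinity to the plane, and let $G$ be the complement of the interiors of the regions. It is a closed semialgebraic set of dimension one, hence a finite graph. By Lemmas 4.3 and 4.4, its faces are exactly these interiors, so there are at most $4n$ faces.

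Since the regions are closed, each edge of $G$ has different faces on its two sides. In particular, no vertex has degree one. Suppress the vertices of degree two, keeping one on each component that is a circle. By Euler's formula, $O(n)$ edges remain, and each of them separates two fixed regions.

If one of these two regions is a wedge or a half-strip, the edge lies in a union of three lines. Otherwise, it lies in the zero set of a nonzero polynomial $g_{ij}-g_{kl}$ of degree at most two. In generic coordinates, $G$ therefore consists of $O(n)$ noncrossing $x$-monotone arcs of lines and conics. A point can be compared with such an arc in $O(1)$ time. For such a family of arcs, the persistent search trees of Sarnak and Tarjan [ST] give point location in $O(\log n)$ time with $O(n)$ storage. ∎

**Lemma 4.7.** *Step (iii) takes $O(\log n)$ time.*

*Proof.* After the stored rotation, $[i,\tau(i)]$ is the graph of a piecewise linear convex function $\varphi$. Write $q=(x_0,y_0)$, and find a subgradient $\lambda$ of $\varphi$ at $x_0$ by binary search. On their common domain $[0,r_{\max}]$, the functions
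$$\varphi_\pm(r)=\varphi(x_0\pm r)\mp\lambda r$$
are convex and nondecreasing. Their sum is less than $2y_0$ at $r=0$, because $q\in K$. By convexity and Lemma 4.5, it equals $2y_0$ at exactly one point $r^*$.

The breakpoints of $\varphi_+$ and $\varphi_-$ form two sorted lists, which are ranges of the vertex array. We proceed as in selection from two sorted arrays. In each list, consider the breakpoints whose position relative to $r^*$ is still unknown, and let $r_+$ and $r_-$ be their medians. By monotonicity,
$$\varphi_+(r_+)+\varphi_-(r_-)<2y_0\ \Longrightarrow\ r^*>\min\{r_+,r_-\},$$
$$\varphi_+(r_+)+\varphi_-(r_-)\ge2y_0\ \Longrightarrow\ r^*\le\max\{r_+,r_-\}.$$
Either outcome halves one of the lists.

After $O(\log n)$ steps, one list is empty. The corresponding function is then affine on a known interval containing $r^*$. Any breakpoint in the other list can now be compared with $r^*$ in $O(1)$ time: by its position if it lies outside this interval, and by evaluating the sum otherwise. A binary search and one linear equation give $r^*$, and hence $s$ and $t$. ∎

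Step (i) is a binary search, and items (a) and (b) occupy $O(n)$ space. This completes the proof of Theorem 1.3.

## 5. Exact depth queries in dimension three

We prove Theorem 1.4 by showing that a small piece of one depth contour determines all the vertices of a pyramid algebraically. We then count parameters, as in the classical Motzkin–Belaga lower bounds for polynomial evaluation with preconditioning; see [BCS, Chapter 5].

We use two consequences of the Tarski–Seidenberg theorem [BCR]. If $k\subset\mathbb R$ is a real closed field, then every set definable over $k$ is given by sign conditions on polynomials over $k$. Also, a function definable over $k$ takes values in $k$ at rational points.

*The pyramid.* Let $v_i=(a_i,b_i,1)$, $1\le i\le n$, be the vertices of a convex polygon in cyclic order, with the $2n$ numbers $a_i,b_i$ algebraically independent over $\mathbb Q$. Let $K$ be the interior of $\operatorname{conv}(o,v_1,\dots,v_n)$. If all $\langle p,v_i\rangle$ are positive, the halfspace $\{\langle p,y\rangle\le1\}$ cuts from the cone generated by the $v_i$ the volume
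$$\Phi(p)=\sum_{i=2}^{n-1}\frac{|\det(v_1,v_i,v_{i+1})|}{6\,\langle p,v_1\rangle\langle p,v_i\rangle\langle p,v_{i+1}\rangle}.$$
This rational function is homogeneous of degree $-3$, and it tends to infinity at each of the $n$ facets of the dual cone. Its denominator in lowest terms is therefore
$$\Pi(p)=\prod_{i=1}^n\langle p,v_i\rangle.$$

Fix a closed ball $B\subset K$, and let $\eta>0$ be small. For $x\in\eta B$, a horizontal cut shows that $D_K(x)=O(\eta^3)$. On the other hand, a halfspace containing $x$ and some $v_i$ contains the convex hull of $v_i$ and a half-ball in $K$, centered at $x$, of radius comparable to $\eta$. Its measure is thus at least a constant multiple of $\eta^2$.

Consequently, for small $\eta$, every minimizing halfspace at a point of $\eta B$ excludes all the $v_i$. It has the form $\{\langle p,y\rangle\le1\}$ with all $\langle p,v_i\rangle>1$, and its measure is $\Phi(p)/|K|$.

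Fix such an $\eta$, so small that the depth $\delta$ of the center of $\eta B$ is less than $\max D_K$. Then $K_\delta$ is a convex body with boundary $\{D_K=\delta\}$. The set $\Sigma=bK_\delta\cap\operatorname{int}(\eta B)$ is a nonempty topological surface.

*One path defines a piece of $\Sigma$.* Consider a tree that decides membership in $K_\delta$. To each leaf reached by some input, attach the real closure in $\mathbb R$ of the field generated by the constants on its path. The set of inputs reaching the leaf is definable over this field. Its boundary therefore lies in the zero set of a nonzero polynomial over this field.

These finitely many zero sets cover $bK_\delta$. So there is a leaf, with field $k$, such that some nonzero polynomial $P$ over $k$ vanishes on a nonempty open subset of $\Sigma$. Choose such a $P$ of least degree. Then $\nabla P$ is nonzero at some point of that subset.

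By invariance of domain, $\Sigma$ and $\{P=0\}$ coincide near this point. Intersecting with a small ball of rational center and radius, we obtain a smooth open piece $\Sigma'\subset\Sigma$ that is definable over $k$.

*The piece determines the vertices.* By Lemma 2.2(a), the minimizing plane at $x\in\Sigma'$ is tangent to $\Sigma'$. It is therefore $H(p(x),1)$, where
$$p(x)=\frac{\nabla P(x)}{\langle\nabla P(x),x\rangle}.$$
We have $\Phi(p(x))=\delta|K|$ and $x=c(p(x),1)$. It follows that the continuous map $(x,\lambda)\mapsto\lambda p(x)$ is injective on $\Sigma'\times(0,\infty)$, so its image $O$ is open in $\mathbb R^3$.

The function $\widetilde\Phi=\Phi/(\delta|K|)$ sends $\lambda p(x)$ to $\lambda^{-3}$. Its restriction to $O$ is thus definable over $k$, and $\widetilde\Phi(p)\in k$ for all $p\in O\cap\mathbb Q^3$.

Now consider the equations
$$G_1(p)=\widetilde\Phi(p)\,G_2(p),\qquad p\in O\cap\mathbb Q^3,$$
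in unknown polynomials $G_1,G_2$ of degree at most $n$. They form a linear system over $k$. Any real solution satisfies $G_1=\widetilde\Phi G_2$ identically, so $\Pi$ divides $G_2$. The solution space is therefore spanned by $(\widetilde\Phi\Pi,\Pi)$, and some nonzero multiple of this pair has coefficients in $k$.

The coefficient of $p_3^n$ in $\Pi$ is $1$, so $\Pi$ itself has coefficients in $k$. The $a_i$ are the roots of $\Pi(1,0,-X)$, and the $b_i$ are the roots of $\Pi(0,1,-X)$. Hence all of them are algebraic over $k$, and $k$ has transcendence degree at least $2n$ over $\mathbb Q$.

The path to this leaf thus involves at least $2n$ constants. Each operation involves at most two, so the path has length at least $n$. ∎

## Appendix: Deferred proofs and remarks

*Proof of Lemma 2.1.* We first check the standard bound
$$f(y)\le C(1+\|y\|)^{-(d+1)}.\tag{A.1}$$
Fix a closed ball $B\subset\Omega$ on which $\psi\le M$. If $\psi(y)\le M$, put $\lambda=\psi(y)/M$. Then $\psi\le2\psi(y)$ on $(1-\lambda)y+\lambda B$. This ball has measure at most $1$, so $\psi(y)\ge|B|M^{-d}2^{-d-1}$. Thus $f$ is bounded.

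The convex set $\{\psi\le2M\}$ contains $B$ and has finite volume, so it is bounded. By convexity along rays from the center of $B$, the function $\psi$ grows at least linearly. This gives (A.1).

(a) We work near a fixed $(p_0,t_0)\in\mathcal U$. After a rotation, we may assume that $p=(p',p_d)$ has $p_d>0$. Parametrize $H(p,t)$ by
$$Y(y')=\left(y',\frac{t-\langle p',y'\rangle}{p_d}\right),\qquad y'\in\mathbb R^{d-1}.$$
Then
$$V=\int\!\!\int_{-\infty}^{Y_d(y')}f(y',s)\,ds\,dy',\qquad A=\frac1{p_d}\int f(Y)\,dy',\qquad Ac=\frac1{p_d}\int Yf(Y)\,dy'.$$
By (A.1), the last two integrands are bounded by the integrable function $C(1+\|y'\|)^{-d}$. The density is continuous off $b\Omega$, and a hyperplane that meets $\Omega$ meets $b\Omega$ in a null set of the hyperplane. So $A$ and $Ac$ are continuous by dominated convergence.

We have $\partial_tY_d=1/p_d$ and $\nabla_pY_d=-Y/p_d$. By Fubini's theorem, the increments of $V$ along coordinate segments are therefore the integrals of $A$ and of the components of $-Ac$. This proves (a).

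(b) Choose $x=(x',x_d)\in\Omega\cap H(p_0,t_0)$. Let $h_{p,t}(y')$ be the gauge of $\Omega-x$, evaluated at $Y(y')-x$. This function is convex, and the domain of integration above is $\Omega_{p,t}=\{h_{p,t}<1\}$. For $(p,t)$ near $(p_0,t_0)$, we have $h_{p,t}(x')\le1/2$, and the domains lie in a fixed bounded convex set.

Changing $(p,t)$ by a small amount $\eta$ changes $h_{p,t}$ by at most $C\eta$ on that set. By convexity, each of the two domains contains the dilate of the other about $x'$ by the factor $1-2C\eta$. Their symmetric difference therefore has measure $O(\eta)$. Since $f$ is bounded and Lipschitz on $\Omega$, the functions $A$ and $Ac$ are locally Lipschitz, and so is $c$.

By Rademacher's theorem, they are differentiable almost everywhere. Equality of the mixed distributional derivatives of $V$ gives $\nabla_pA=-\partial_t(Ac)$ almost everywhere, which is (2.1). ∎

*On the hypotheses of Corollary 1.2.* Some concavity assumption is necessary. Let $\mu$ be uniform on four discs of small radius $r$ centered at $(\pm1,\pm1)$. The origin has depth $1/2$. A point of depth greater than $1/4$ lies in the convex hull of any three of the discs, and hence within $O(r)$ of the origin. A vertical line cutting off measure $3/8$ is at distance at least $1-r$ from the origin. So the Dupin floating body does not exist at level $3/8$.

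On the other hand, a log-concave measure can have a point of depth $1/2$ without being centrally symmetric. Choose a nonzero $\zeta\in C_c^\infty(0,\infty)$ with $\int_0^\infty\zeta(r)r^de^{-r^2/2}\,dr=0$. Multiply the standard Gaussian density by $1+\eta\,y_1\zeta(\|y\|)$. For small $\eta>0$, the result is a log-concave probability density that is not even. It gives every cone with apex $o$ its Gaussian measure. Thus $o$ has depth $1/2$, and it is the only possible center of symmetry. By Corollary 1.2, this non-symmetric measure has a Dupin floating body at every level.
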